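\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\begin{document}
\title{A Short Convergence Proof for Federated Learning with Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Client sampling probabilities in Federated Learning (FL) are often tuned by minimizing a convergence bound. Geng, Hou, Tao, Wang, and Luo gave such a bound for non-convex losses and arbitrary independent sampling. We prove it from first principles, with smaller constants and for a wider range of learning rates. The usual argument handles client sampling, gradient noise, and data heterogeneity by three successive estimates. We replace them by one Cauchy--Schwarz inequality, which bounds the squared update by a product of two independent factors. The classical descent argument then finishes the proof. As a by-product, reweighting the same inequality removes the explicit factor of the number of clients from the bound.
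\end{abstract}

\section{Introduction}
In Federated Learning (FL), a server trains a model on data that stay with the clients \cite{fedavg}. The clients differ in their data (\emph{data heterogeneity}) and in their speed (\emph{system heterogeneity}), so it is costly to wait for all of them in every round. Under \emph{independent client sampling}, each client joins a round with its own probability. Choosing these probabilities well requires a bound on how they affect convergence.

Geng et al.\ \cite[Theorem 1]{geng} gave such a bound for non-convex losses, without assuming bounded gradients. It is the main theorem of their paper and the basis of their sampling design. Its proof is sketched there as a weighted version of the analysis of Wang et al.\ \cite{flex}, which also covers compressed communication. The sketch combines smoothness with Jensen's and Young's inequalities.

Several related analyses treat local model updates and must therefore also control client drift. Fraboni et al.\ \cite{fraboni} work with the variances and covariances of the aggregation weights. Perazzone et al.\ \cite{lyap} allow arbitrary participation probabilities, and Hou et al.\ \cite{lora} extend \cite{geng} to low-rank fine-tuning. More recently, Wang et al.\ \cite{abc} dispensed with bounded gradient divergence for uniform samples of a fixed size. The bound of \cite{geng} can also be approached through general theorems on stochastic gradient descent (SGD) \cite[Theorem 4.8]{bcn}, \cite{kr}. However, those theorems take a second-moment estimate for the update as a hypothesis, and that estimate is where the clients enter the problem.

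This note shortens that estimate to a single step. Our contributions are the following:
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem 1]{geng} at full strength. One Cauchy--Schwarz inequality treats sampling, noise, and heterogeneity together. No bias--variance decomposition, Young step, or covariance calculation is needed.
\item We show that a different choice of coefficients in that inequality gives a stronger bound. Its learning-rate range and its noise term are optimal up to a factor of six under the stated assumptions.
\end{itemize}

The descent and telescoping steps are classical \cite{gl,bcn}. Splitting a client gradient into a global part and deviations is also standard, and appears in stages in, for example, the appendix of \cite{lora}. What we add is the observation that one split, made for all clients at once, is enough.

\section{FL with Independent Client Sampling}
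We begin with the algorithm and the assumptions of \cite{geng}, and then state and prove the bound.

\subsection{Unbiased Aggregation}
There are $N$ clients with differentiable losses $F_n:\mathbb{R}^d\to\mathbb{R}$ and weights $a_n\ge0$, where $\sum_{n=1}^N a_n=1$. The global loss is $F=\sum_{n=1}^N a_nF_n$, and its minimum is $F^*$.

In round $r$, the indicator $\mathbb{I}_r^n\sim\mathrm{Bernoulli}(q_n)$, with $0<q_n\le1$, records whether client $n$ takes part. Starting from a fixed $x_0$, Algorithm 1 of \cite{geng} performs the update
\begin{equation}
x_{r+1}=x_r-\eta G_r,\qquad G_r=\sum_{n=1}^N w_r^n\,g_n(x_r),
\label{update}
\end{equation}
where $g_n$ is a stochastic gradient and $w_r^n=a_n\mathbb{I}_r^n/q_n$ is the inverse-probability weight of Horvitz and Thompson \cite{ht}.

Write $E_r$ for expectation given everything before round $r$. As in \cite{geng}, the participants of a round are drawn independently of the past and of that round's stochastic gradients. We regard $g_n(x_r)$ as defined for absent clients too, since it is then multiplied by zero. The weights satisfy
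\begin{equation}
E_r[w_r^n]=a_n,\qquad E_r[(w_r^n)^2]=\frac{a_n^2}{q_n}.
\label{weights}
\end{equation}

\subsection{Convergence Analysis}
The following hypotheses are those of \cite{geng}. Each holds for all $n$, $r$, $x$, and $y$.

\noindent\textbf{Assumption 1.} Smoothness:
\[
\|\nabla F_n(x)-\nabla F_n(y)\|\le L\|x-y\|.
\]
\textbf{Assumption 2.} Unbiased gradients with bounded variance:
\begin{gather*}
E_r[g_n(x_r)]=\nabla F_n(x_r),\\
E_r\big[\|g_n(x_r)-\nabla F_n(x_r)\|^2\big]\le\sigma^2.
\end{gather*}
\textbf{Assumption 3.} Bounded divergence:
\[
\|\nabla F_n(x)-\nabla F(x)\|^2\le\varepsilon^2.
\]

As in \cite{geng}, $g_n$ may combine several gradient computations, provided that it satisfies Assumption 2.

\textbf{Theorem 1.} Let Assumptions 1--3 hold, and put $P=N\sum_{n=1}^N a_n^2/q_n$. If $P\le p$ and $0<\eta\le\frac{1}{3Lp}$, then for every $R\ge1$,
\begin{multline}
\frac1R\sum_{r=0}^{R-1}E\big[\|\nabla F(x_r)\|^2\big]\\
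\le\frac{2(F(x_0)-F^*)}{\eta R}+3\eta LP(\varepsilon^2+\sigma^2).
\label{main}
\end{multline}

Theorem 1 of \cite{geng} assumes $\eta\le\frac1{4Lp}$ and has $4$ in place of both $2$ and $3$ in \eqref{main}, so it is contained in this statement.

\begin{IEEEproof}
Fix a round $r$. Write $w_n=w_r^n$, and evaluate all gradients at $x_r$. The update is a linear combination of $3N$ vectors:
\[
G_r=\sum_{n=1}^N w_n\big[\nabla F+(\nabla F_n-\nabla F)+(g_n-\nabla F_n)\big].
\]
Put $H_n=\|\nabla F\|^2+\|\nabla F_n-\nabla F\|^2+\|g_n-\nabla F_n\|^2$. The Cauchy--Schwarz inequality $\|\sum_i c_iv_i\|^2\le(\sum_i c_i^2)(\sum_i\|v_i\|^2)$ gives
\begin{equation}
\|G_r\|^2\le\Big(3\sum_{n=1}^N w_n^2\Big)\Big(\sum_{n=1}^N H_n\Big).
\label{product}
\end{equation}
Given the past, the first factor depends only on the participants and the second only on the gradients, so they are independent. Reading their means from \eqref{weights} and Assumptions 2 and 3, we get
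\begin{equation}
E_r\big[\|G_r\|^2\big]\le3P\big(\|\nabla F\|^2+\varepsilon^2+\sigma^2\big).
\label{moment}
\end{equation}

By Assumption 1, the convex combination $\nabla F$ is $L$-Lipschitz. Integrating $\langle\nabla F(x+th)-\nabla F(x),h\rangle\le Lt\|h\|^2$ over $t\in[0,1]$ yields
\[
F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac L2\|h\|^2.
\]
Take $x=x_r$ and $h=-\eta G_r$. Since $E_r[G_r]=\sum_n a_n\nabla F_n=\nabla F$, the estimate \eqref{moment} and $3\eta LP\le1$ give
\begin{align}
E_r[F(x_{r+1})]&-F(x_r)\nonumber\\
&\le-\eta\|\nabla F\|^2+\tfrac12\eta^2L\,E_r\big[\|G_r\|^2\big]\nonumber\\
&\le-\tfrac\eta2\|\nabla F\|^2+\tfrac32\eta^2LP(\varepsilon^2+\sigma^2).
\label{descent}
\end{align}
Take total expectations, which are finite by induction from \eqref{descent} and $F\ge F^*$. Summing over $r=0,\dots,R-1$, using $F(x_R)\ge F^*$, and dividing by $\eta R/2$ proves \eqref{main}.
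\end{IEEEproof}

The product \eqref{product} explains the form of the error term in \cite{geng}. The sampling factor contributes $\sum_n a_n^2/q_n$, and the data factor contributes $N(\varepsilon^2+\sigma^2)$. The proof also never uses independence \emph{between} clients. Theorem 1 therefore holds for every joint law of participation with marginals $q_n$, and for gradient noise that is correlated across clients.

\textbf{Remark 1}: For comparison, the most economical way we know to complete the sketch in \cite{geng} is the chain
\begin{align*}
E_r\big[\|G_r\|^2\big]
&\le N\sum_{n}\frac{a_n^2}{q_n}E_r\big[\|g_n\|^2\big]\\
&\le N\sum_{n}\frac{a_n^2}{q_n}\big(\|\nabla F_n\|^2+\sigma^2\big)\\
&\le P\big(2\|\nabla F\|^2+2\varepsilon^2+\sigma^2\big).
\end{align*}
Its steps are Jensen's inequality over the clients, a bias--variance decomposition, and Young's inequality. Computing the sampling variance exactly replaces the first step by a covariance calculation and keeps the other two. Inequality \eqref{product} does the work of all three. The price is that the coefficients $2,2,1$ become $3,3,3$, which the theorem of \cite{geng} can absorb. This is the whole saving over the standard argument, which is itself short: from \eqref{moment} onward the two proofs coincide.

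\section{A Sharper Bound from the Same Argument}
This section is not needed for Theorem 1. We first change the coefficients in \eqref{product}, and then test the resulting bound on a quadratic loss.

\subsection{Removing the Factor $N$}
Let $W=\sum_n w_n$ be the total weight in a round, and let $\kappa=E[W^2]$. Fraboni et al.\ \cite{fraboni} already identified the variance of $W$ as a cause of slow convergence. We have $\kappa\le P$, because $W^2\le N\sum_n w_n^2$. Under independent sampling, $E[W]=1$ and the variances add, so
\begin{equation}
\kappa=1+\sum_{n=1}^N a_n^2\Big(\frac1{q_n}-1\Big).
\label{kappa}
\end{equation}

\textbf{Theorem 2.} Let Assumptions 1--3 hold and let $0<\eta\le\frac1{3L\kappa}$. Then \eqref{main} holds with $\kappa$ in place of $P$.

\begin{IEEEproof}
Apply Cauchy--Schwarz to the same $3N$ terms, now with coefficients $\sqrt{w_n}$ and with the other factor $\sqrt{w_n}$ moved into the vectors. This gives $\|G_r\|^2\le3W\sum_n w_nH_n$. Given the past, $Ww_n$ is independent of $H_n$, and $\sum_nE_r[Ww_n]=\kappa$. Hence \eqref{moment} holds with $\kappa$ in place of $P$, and the rest of the proof of Theorem 1 applies unchanged.
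\end{IEEEproof}

For example, $a_n=q_n=1/N$ gives $P=N$, whereas $\kappa=2-1/N$.

\subsection{Tightness}
Take $d=1$, $x_0\ne0$, and $F_n(x)=Lx^2/2$ for every $n$, so that $\varepsilon=0$. Let $g_n(x_r)=Lx_r+\sigma s_r$, where the $s_r$ are independent uniform signs shared by all clients. Then
\[
x_{r+1}=(1-\eta LW)x_r-\eta W\sigma s_r,
\]
and $u_r=E[\|\nabla F(x_r)\|^2]$ satisfies
\[
u_{r+1}=(1-2\eta L+\eta^2L^2\kappa)\,u_r+\eta^2L^2\kappa\sigma^2.
\]
The coefficient of $u_r$ equals $E[(1-\eta LW)^2]\ge0$. If $\eta>2/(L\kappa)$, it exceeds $1$ and $u_r\to\infty$. If $0<\eta<2/(L\kappa)$, it is less than $1$, and both $u_r$ and its running average converge to
\[
\frac{\eta L\kappa\sigma^2}{2-\eta L\kappa}\ge\frac12\eta L\kappa\sigma^2.
\]
Thus, for every choice of weights and probabilities, neither the learning-rate range nor the $\sigma^2$ term of Theorem 2 can be improved by more than a factor of six.

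\textbf{Remark 2}: The example uses noise shared by the clients, which Assumptions 1--3 allow. If the noise is also assumed independent across clients, the $\sigma^2$ term can be smaller \cite{fraboni}. We make no optimality claim for the $\varepsilon^2$ term.

\section{Conclusion}
We proved the convergence bound of Geng et al.\ from one Cauchy--Schwarz inequality and the classical descent argument. The inequality separates client sampling from the data, so the required second moment can be read directly from the assumptions. The proof improves the stated constants and allows correlated participation. With different coefficients, it replaces $N\sum_n a_n^2/q_n$ by the second moment of the total aggregation weight.

\begin{thebibliography}{11}

\bibitem{fedavg}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

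\bibitem{geng}
J.~Geng, Y.~Hou, X.~Tao, J.~Wang, and B.~Luo, ``Adaptive federated learning in heterogeneous wireless networks with independent sampling,'' arXiv:2402.10097, 2024.

\bibitem{flex}
S.~Wang, J.~Perazzone, M.~Ji, and K.~S. Chan, ``Federated learning with flexible control,'' arXiv:2212.08496, 2022.

\bibitem{fraboni}
Y.~Fraboni, R.~Vidal, L.~Kameni, and M.~Lorenzi, ``A general theory for client sampling in federated learning,'' arXiv:2107.12211, 2021.

\bibitem{lyap}
J.~B. Perazzone, S.~Wang, M.~Ji, and K.~Chan, ``Communication-efficient device scheduling for federated learning using Lyapunov optimization,'' arXiv:2503.00569, 2025.

\bibitem{lora}
Y.~Hou, J.~Geng, B.~Li, X.~Tao, J.~Wang, X.~Xu, and B.~Luo, ``Adaptive federated LoRA in heterogeneous wireless networks with independent sampling,'' arXiv:2505.23555, 2025.

\bibitem{abc}
Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu, ``On federated averaging with partial participation under a general variance condition,'' arXiv:2611.14239, 2026.

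\bibitem{bcn}
L.~Bottou, F.~E. Curtis, and J.~Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Review}, vol.~60, no.~2, pp.~223--311, 2018.

\bibitem{kr}
A.~Khaled and P.~Richt\'arik, ``Better theory for SGD in the nonconvex world,'' arXiv:2002.03329, 2020.

\bibitem{gl}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.

\bibitem{ht}
D.~G. Horvitz and D.~J. Thompson, ``A generalization of sampling without replacement from a finite universe,'' \emph{J. Amer. Statist. Assoc.}, vol.~47, no.~260, pp.~663--685, 1952.

\end{thebibliography}
\end{document}
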